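# On the Number of Pairing Queries Needed to Learn First-Order Definite Theories from a Teacher's Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pairing queries are needed for exact learning of a first-order definite theory. For $m$ clauses with $k$ variables each, over a set $P$ of predicates of arity at most $a$, Selman and Fern showed that $O(mN)$ equivalence queries and $O(m^2N)$ pairing queries suffice, where $N=|P|k^a$. We reduce the second bound to $O(m^2N/\log m)$, using exponential computation. We then prove lower bounds, for fixed $a\ge2$, against deterministic learners that ask object-based queries only about the teacher's examples and pairings of them, as theirs does. First, if hypotheses have at most $m$ clauses and $N\ge120\lceil\log m\rceil$, then $\Omega(m^2N/\log m)$ queries are needed in total, which is tight. Second, a learner allowed $Q\ge m$ equivalence queries of $Q$ clauses each needs $\Omega(m^2N/\log Q)$ pairing queries once $k$ exceeds a constant times $m^3\log^5Q$. This is tight when $Q$ is polynomial in $m$. Third, for every $k$ such a learner needs $\Omega(m^2N/\log^5Q)$ pairing queries, provided $m$ and $N$ exceed constant multiples of $\log Q$ and $\log^3Q$, respectively.

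## 1 Introduction

A person who cannot write down a first-order rule may still be able to look at two positive examples and say which objects play the same role. Selman and Fern [12] formalized this as the *pairing query*. They showed that pairing queries can replace membership queries in learning definite theories, so that the teacher never has to label an example invented by the learner.

Their algorithm, Learn-PQ, keeps one example for each target clause and compares every new counter-example with all of them. It therefore asks up to about $m^2N$ pairing queries, although the target can be described in $O(mN)$ bits. Is the extra factor of $m$ necessary? A learner might hope to avoid it by predicting which stored example will match, by pairing new examples with each other, or by shifting work to equivalence queries, which are meant to be answered from data at little cost.

We show that a factor of $\log m$ can be saved and that, in the worst case, no more can. The saving comes from asking the queries in a better order (Theorem 1). The lower bounds apply to deterministic learners with unlimited computation whose object-based queries concern only the teacher's examples and pairings of them. Relevant object queries are free.

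We first match the upper bound on the total number of queries for learners with small hypotheses, assuming only that $N$ is a large enough multiple of $\log m$ (Theorem 2). We then allow polynomially many equivalence queries of polynomial size and count only pairing queries. The bound $\Omega(m^2N/\log m)$ persists when, for example, $k\ge m^4$ and $N$ is polynomial in $m$ (Theorem 3). For arbitrary $k$, including the constant $k$ emphasized in [12], it persists up to a polylogarithmic factor, as long as $m$ and $N$ are above polylogarithmic thresholds (Theorem 4).

Our main contribution is the last two bounds. Since $mN$ membership queries and $m$ relevant object queries can do the work of the pairing queries, the bounds show that avoiding invented examples can multiply the number of questions put to the teacher by nearly $m$.

## 2 Previous Work

Learn-PQ descends from the algorithm of Angluin, Frazier and Pitt for propositional Horn formulas [3] and from Khardon's first-order extension [8]. Both compare each counter-example with a list of stored examples. The results in [12] are upper bounds, and we know of no earlier lower bound on the number of pairing queries or improvement of the $m^2N$ bound. Lower bounds for first-order Horn expressions have been derived from the VC dimension [8, 4]. That method cannot exceed the logarithm of the number of targets, which is $O(mN)$ here.

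Angluin [2] showed that monotone DNF cannot be learned with polynomially many equivalence queries that are DNF formulas of polynomial size. Hellerstein et al. [7] made the trade-off between number and size quantitative. We borrow the dichotomy behind these results: a small hypothesis either misses an almost surely positive example or covers an almost surely negative one. Our teachers must sustain this dichotomy while the learner asks about pairs of the examples it has received.

Deciding which clause covers an example resembles learning a partition from same-cluster queries. Recoloring adversaries for that problem appear in [5, 10], and Lemma 2 is a simple version of them. Those bounds do not apply directly, because our learner sees the contents of the examples, has equivalence queries, and is not required to cluster anything.

Our algorithm uses version spaces as in the halving algorithm [9]. Saving a logarithmic factor by ordering queries greedily is familiar from membership query learning [6]. The set system in Section 5.3 is a design of the kind used by Nisan and Wigderson [11].

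## 3 Preliminaries

**Problem Setup.** We use the model of [12]. A theory is a set of definite clauses without constants or function symbols. An example is a ground definite clause, and its constants are called objects. A clause $C$ *covers* $E$ if $C\theta\subseteq E$ for a one-to-one substitution $\theta$. All substitutions below are one-to-one. An example is *positive* if some clause of the target $T$ covers it.

To *variabilize* an example is to replace its objects by distinct variables. Conversely, $\hat Y$ is the example obtained from a clause $Y$ by replacing its variables by distinct objects. Clearly $Y$ covers $\hat Y$, and composing substitutions gives

$$C\text{ covers }\hat Y\ \text{ and }\ Y\text{ covers }E\quad\Longrightarrow\quad C\text{ covers }E.\tag{1}$$

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Table 1 lists the parameters.

| Symbol | Meaning |
|---|---|
| $m\ge2$ | bound on the number of target clauses |
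| $k$ | bound on the number of variables in a target clause |
| $P$, $a$ | the predicates and their largest arity |
| $N=\lvert P\rvert k^a$ | bound on the number of atoms on $k$ variables |
| $Q$ | bound on the number of equivalence queries and on the clauses in each |

Table 1. Parameters.

**Query Types.** An *equivalence query* (EQ) submits a theory $H$. The answer is "done" if $H$ and $T$ cover the same examples. Otherwise it is a counter-example of the teacher's choice, with no bias assumed. Learning ends with the answer "done". A *relevant object query* (ROQ) on a positive example $E$ returns a minimal set of objects used by a substitution of a target clause into $E$.

**Definition 1.** *A* pairing query (PQ) *on positive examples $E_1,E_2$ returns false if no target clause covers both. Otherwise the teacher chooses $C\in T$ and substitutions with $C\theta_1\subseteq E_1$ and $C\theta_2\subseteq E_2$, and returns the map $x\theta_1\mapsto x\theta_2$. The resulting* pairing *consists of the literals of $E_2$ that are images of literals of $E_1$ under this map.*

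The pairing contains $C\theta_2$ and has at most $k$ objects. Its variabilization covers both $E_1$ and $E_2$.

**Definition 2.** *An example is* available *if, up to renaming objects, it is a positive counter-example, the restriction of an available example to the answer of an ROQ, or the pairing resulting from a PQ on available examples. A learner is* example-bound *if it is deterministic, uses only EQs, ROQs and PQs, and asks ROQs and PQs only on available examples. It is* $Q$-bounded *if it always asks at most $Q$ EQs, each with at most $Q$ clauses.*

Learn-PQ is example-bound. The definition places no limit on the length of a hypothesis clause or on its number of variables.

Two standard algorithms put our bounds in context. With membership queries, one can follow Angluin's algorithm for monotone DNF [1]: apply an ROQ to a positive counter-example, then delete body literals as long as it stays positive. This recovers a new target clause, so $m+1$ EQs, $m$ ROQs and $mN$ membership queries suffice.

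With hypotheses of exponential size, no PQs are needed. The learner submits the variabilizations of all examples on at most $k$ objects that most remaining candidate theories cover. Each counter-example, after an ROQ if it is positive, eliminates at least half of the candidates. Hence a lower bound on PQs must limit the hypotheses in some way.

## 4 Ranking Algorithm

**Overview.** Algorithm Learn-PQ-Ranked keeps a list $S=(S_1,S_2,\dots)$ of positive examples, as Learn-PQ does. For each $S_i$ it also keeps a family $V_i$ of subsets of $S_i$ that might still be instances of target clauses. It uses these families to try the most likely partner first. A likely partner that fails removes many candidates, and so does an unlikely partner that succeeds.

```
1  S = empty list
2  repeat
3  |  E = EQ(variabilize(S))
4  |  if E = done then return variabilize(S)
5  |  for each i: ρ_i = fraction of V_i whose variabilization covers E
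6  |  for each i, in order of decreasing ρ_i, do
7  |  |  if PQ(E, S_i) is false then
8  |  |  |  delete from V_i the members counted by ρ_i
9  |  |  else
10 |  |  |  S_i = the resulting pairing
11 |  |  |  delete from V_i the members not contained in S_i
12 |  |  |  go to line 3
13 |  J = the pairing resulting from PQ(E, E)
14 |  append J to S, with the family of all subsets of J containing its head
```

Algorithm Learn-PQ-Ranked: an example-bound learner using EQs and PQs.

**Correctness and Complexity.** We begin with two invariants.

**Lemma 1.** *No target clause covers two entries of $S$, so $|S|\le m$. Also, $1\le|V_i|\le2^N$ for every $i$.*

*Proof.* An entry $J\subseteq E$ is appended only when no target clause covers both $E$ and an earlier entry. Afterwards entries only shrink, and they stay positive. This proves the first claim.

An entry has at most $N$ body literals, so $|V_i|\le2^N$. Moreover, $V_i$ contains every subset of $S_i$ of the form $C\theta$ with $C\in T$. This holds initially and is preserved by line 11. If line 8 deleted such a set, then $C$ would cover both $E$ and $S_i$, contrary to the answer false. Since $S_i$ is positive, $V_i$ is nonempty. □

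**Theorem 1.** *Learn-PQ-Ranked learns every target using at most $m(N+1)+1$ EQs, each with at most $m$ clauses, and $O(m^2N/\log m)$ PQs.*

*Proof.* All entries are positive, so by (1) every counter-example is positive. Line 10 strictly shrinks $S_i$, since otherwise the hypothesis would have covered $E$. Thus at most $mN$ rounds end at line 12 and at most $m$ end at line 14. This bounds the EQs and the PQs that are not answered false.

Put $\gamma=m^{-1/2}$. A false answer with $\rho_i\ge\gamma$ multiplies $|V_i|$ by at most $1-\gamma\le2^{-\gamma}$. By Lemma 1 there are at most $mN/\gamma$ such answers.

Now consider a round containing a false answer with $\rho_i<\gamma$. Because of the ordering, it ends either at line 14 or with a successful PQ on some $S_j$ with $\rho_j<\gamma$. In the second case, every member of $V_j$ that survives line 11 lies in the pairing, so its variabilization covers $E$. Hence $|V_j|$ is multiplied by less than $\gamma$, which can happen at most $2N/\log m$ times for each $j$. There are therefore at most $m+2mN/\log m$ such rounds, each with at most $m$ false answers.

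The total number of PQs is at most
$$\frac{2m^2N}{\log m}+m^{3/2}N+m^2+m(N+1).$$
There are at most $N2^N$ clauses on $k$ variables, so we may assume $\log m\le2N$. The bound follows. □

The families $V_i$ can have exponential size, so the improvement is in queries and not in running time.

## 5 Lower Bounds

Throughout this section $a\ge2$ is fixed. The set $P$ consists of any number $p\ge1$ of *data predicates* of arity $a$, binary predicates Next and Link, and unary predicates Obj and Goal. Thus $pk^a\ge N/5$.

The learner may know $m$ and $k$, and it must succeed on all targets with these parameters. We say it *needs* a number of queries if some target and some truthful teacher force that many. In each proof the teacher answers adaptively while ensuring that some target agrees with all its answers.

### 5.1 Small hypotheses

Let $\Omega_k$ be the set of the $pk^a$ data atoms on variables $z_1,\dots,z_k$. For $W\subseteq\Omega_k$, let $C_W$ be the clause with head $\mathrm{Goal}(z_1)$ whose body consists of the path $\mathrm{Next}(z_1,z_2),\dots,\mathrm{Next}(z_{k-1},z_k)$ and all data atoms *not* in $W$. Let $E_W=\hat C_W$.

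The head and the path allow only the identity substitution, so
$$C_F\text{ covers }E_W\iff W\subseteq F.\tag{2}$$
For a target $\{C_{F_1},\dots,C_{F_m}\}$, an ROQ on $E_W$ returns all objects. A PQ on $E_W$ and $E_{W'}$ succeeds exactly when some $F_j$ contains $W\cup W'$, and the pairing is then $E_{W\cup W'}$.

A standard shattering argument shows that the number of EQs in Theorem 1 has the right order.

**Proposition 1.** *Let $\ell=\lceil\log m\rceil$ and $N\ge120\ell$. Every example-bound learner needs $mN/6$ EQs.*

*Proof.* Choose distinct $\ell$-subsets $D_1,\dots,D_m$ of a set of $2\ell$ data atoms. The set $F_j$ will meet these $2\ell$ atoms in $D_j$. For each EQ, the teacher takes a new pair $(j,e)$, where $e$ is one of the other data atoms. It returns $E_{D_j\cup\{e\}}$, and puts $e$ in $F_j$ exactly when the hypothesis does not cover this example. Each available example is covered by just one clause, whose index is already fixed, so PQs do not constrain the remaining choices. There are $m(pk^a-2\ell)\ge mN/6$ pairs. □

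For the quadratic bound, we make the learner match many small pieces of the target to their clauses. Take $B$ *blocks*, each containing $h=\lfloor m/2\rfloor$ *keys*. A *coloring* $\chi$ gives each key a color in $[m]$, with distinct colors inside each block.

Every key has a counter, initially zero. The key is *open* while its counter is below $\lceil m/2\rceil$, and *closed* afterwards. A *comparison* asks whether two distinct keys have the same color. After it is answered, both counters increase by one. Counters may also be increased at other times.

**Lemma 2.** *A teacher can maintain a coloring that agrees with all its answers, while answering "no" to every comparison involving an open key and never recoloring a closed key.*

*Proof.* Answer according to the current coloring, unless the keys $D,D'$ have the same color and one of them, say $D$, is open. In that case $D$ must differ from $D'$, from the $h-1$ other keys of its block, and from at most $\lceil m/2\rceil-1$ keys compared with it earlier. This excludes at most $m-1$ colors, so $D$ can be recolored. Earlier "yes" answers involve only closed keys and are unaffected. □

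**Theorem 2.** *Let $\ell=\lceil\log m\rceil$ and $N\ge120\ell$. An example-bound learner whose hypotheses have at most $mN/(120\ell)$ clauses needs $m^2N/(480\ell)$ EQs and PQs in total.*

*Proof.* Choose $B=\lfloor pk^a/(2\ell)\rfloor$ disjoint sets of $2\ell$ data atoms. The keys of a block are $h$ distinct $\ell$-subsets of one of these sets. There are $K=hB\ge mN/(60\ell)$ keys, so each hypothesis has at most $K/2$ clauses.

The teacher maintains a coloring by Lemma 2. Its target is $\{C_{F_1},\dots,C_{F_m}\}$, where $F_j$ is the union of the keys of color $j$. A key $D$ lies in $F_j$ exactly when $\chi(D)=j$.

Every available example will have the form $E_W$, where $W$ is either a single key or a union of closed keys of one color. Choose one of these keys as its *label*. By (2), the example is covered by the clause of that color and by no other.

A PQ on examples with equal labels succeeds. A PQ on examples with distinct labels is answered by comparing the labels. In both cases any resulting pairing again has the stated form.

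Suppose an EQ is asked while more than $K/2$ keys are open. If the hypothesis misses $E_D$ for some key $D$, the teacher returns $E_D$. Otherwise some hypothesis clause $Y$ covers $E_D$ and $E_{D'}$ for two distinct open keys. The teacher compares these keys, obtaining "no", and returns $\hat Y$. This example is negative, because by (1) a target clause covering it would cover both $E_D$ and $E_{D'}$.

The learner therefore cannot finish until $K/2$ keys are closed. Each query adds at most two to the sum of the counters, so this takes at least $Km/8\ge m^2N/(480\ell)$ queries. □

For $N\ge120\lceil\log m\rceil$, Theorems 1 and 2 show that example-bound learning with $m$-clause hypotheses has query complexity $\Theta(m^2N/\log m)$.

### 5.2 Large hypotheses

The teacher above fails against a hypothesis that lists every $E_D$. To repair this, we give each key a large family of examples, which a hypothesis can cover correctly only by guessing a short secret. There is a second difficulty: the learner could try to expose the secret by pairing two examples of the same key, without ever locating their clause. Our construction makes the first $\lceil m/2\rceil$ such queries useless.

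**Theorem 3.** *Let $Q\ge m$, $L=\lceil\log Q\rceil$ and $k\ge50m^3L^5$. Every $Q$-bounded example-bound learner needs $\Omega(m^2N/L)$ PQs. The constant depends only on $a$.*

**Parameters.** Put
$$g=2mL,\qquad t=3g^2L,\qquad q=gt,\qquad \ell=\lceil\log(mq)\rceil,\qquad r=\lfloor k/4\rfloor,$$
and let $c$ be the least integer with $g^c>Q$. Then $c\le L$ and $cq+g\le25m^3L^5\le k/2$. Also $\ell\le6\log g$ and $c\log g\le L+\log g\le4L$, so $c\ell\le24L$.

**Clauses.** The $k$ variables are *anchors* $z_1,\dots,z_r$, variables $x_1,\dots,x_r$, a variable $y$, and spare variables. An *attribute* is an expression $R(\cdot,z_{i_2},\dots,z_{i_a})$, where $R$ is a data predicate. A variable or object *has* the attribute if the atom with it in the first place is in the body.

Form $\lfloor r/c\rfloor$ disjoint *lanes*, each an ordered list of $c$ of the variables $x_j$. Form $\lfloor pr^{a-1}/(2\ell)\rfloor$ disjoint *segments*, each a set of $2\ell$ attributes. There is one block for each pair of a lane and a segment. Since $r\ge\max(c,2\ell)$, the number of blocks is
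$$B\ge\frac{pr^a}{8c\ell}=\Omega(N/L).$$
Number the keys of each block by $v\in[h]$. In each segment choose distinct $\ell$-subsets $\mathrm{code}(v,s)$, for $v\in[h]$ and $s\in[q]$. This is possible because $\binom{2\ell}{\ell}\ge2^\ell\ge mq$.

A *candidate clause* has head $\mathrm{Goal}(z_1)$. Its body contains Obj of every variable, the Next path on the anchors, and $\mathrm{Link}(z_j,x_j)$ and $\mathrm{Link}(x_j,y)$ for all $j$. Its data atoms are given by making one of two choices in each block:

- The block is *blank*: every variable of the lane has every attribute of the segment.
- The clause *holds* key $v$ of the block with *secret* $\sigma\in[q]^c$: within the segment, the $i$-th variable of the lane has exactly the attributes $\mathrm{code}(v,\sigma_i)$.

**Examples.** Let $D$ be key $v$ of some block, and let $\Phi$ be a nonempty set of functions $f:[c]\times[q]\to[g]$. The example $E(D,\Phi)$ has exactly $k$ objects. They are anchors, named as above, objects $u_1,\dots,u_r$, objects $e_{i,s}$ for $i\in[c]$ and $s\in[q]$, *helpers* $w_1,\dots,w_g$, and spare objects. The head is $\mathrm{Goal}(z_1)$. The body contains Obj of every object, the Next path, and the following atoms.

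- If $x_j$ is outside the lane of $D$, then $u_j$ has all attributes, and the body contains $\mathrm{Link}(z_j,u_j)$ and every $\mathrm{Link}(u_j,w_b)$.
- If $x_j$ is the $i$-th variable of that lane, then each $e_{i,s}$ has the attributes $\mathrm{code}(v,s)$ and all attributes outside the segment of $D$. The body contains $\mathrm{Link}(z_j,e_{i,s})$. It contains $\mathrm{Link}(e_{i,s},w_b)$ unless $f(i,s)=b$ for some $f\in\Phi$.

We write $E(D,f)$ for $E(D,\{f\})$. Note that $E(D,\Phi)\cap E(D,\Phi')=E(D,\Phi\cup\Phi')$.

**Lemma 3.** *A substitution maps a candidate clause $C$ into $E(D,\Phi)$ if and only if $C$ holds $D$, with some secret $\sigma$, and the substitution*

1. *fixes the anchors and sends each $x_j$ outside the lane of $D$ to $u_j$;*
2. *sends the $i$-th variable of the lane to $e_{i,\sigma_i}$, for every $i$;*
3. *sends $y$ to a helper $w_b$ with $b\ne f(i,\sigma_i)$ for all $i\in[c]$ and $f\in\Phi$.*

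*If $C$ holds $D$ and $|\Phi|<2m$, such a substitution exists.*

*Proof.* The head and the path fix the anchors. The atoms $\mathrm{Link}(z_j,x_j)$ then force condition 1 and send the $i$-th variable of the lane to some $e_{i,s}$. That variable's attributes in the segment must lie in $\mathrm{code}(v,s)$. Codes are distinct sets of size $\ell$, so this holds exactly when $C$ holds $D$ and $s=\sigma_i$. The atoms $\mathrm{Link}(x_j,y)$ are now equivalent to condition 3.

All other required atoms are present, and the spare variables can be sent to the unused objects. Finally, if $|\Phi|<2m$, condition 3 excludes at most $c|\Phi|<g$ helpers. □

**Lemma 4.** *Suppose $H$ has at most $Q$ clauses and covers $E(D,f)$ for every $f$. Then there are $Y\in H$ and a set $A$ of at most $t^c$ secrets such that every candidate clause covering $\hat Y$ holds $D$ with a secret in $A$.*

*Proof.* Discard the clauses of $H$ that cover no $E(D,f)$. For each remaining $Y$, every candidate clause covering $\hat Y$ holds $D$, by (1) and Lemma 3. Let $A_Y$ be the set of secrets with which these candidates hold $D$.

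Suppose $|A_Y|>t^c$. Then some coordinate $i$ takes more than $t$ values on $A_Y$. For each such value $s$, fix a candidate clause with $\sigma_i=s$ and a substitution of it into $Y$. Let $\eta_s$ be the variable of $Y$ to which this substitution sends $y$.

By composing substitutions and applying Lemma 3, any substitution of $Y$ into any $E(D,f)$ sends $\eta_s$ to a helper $w_b$ with $b\ne f(i,s)$. At least one such substitution exists, and it is one-to-one, so there are at most $g$ distinct variables $\eta_s$. Hence there is a set $\Sigma$ of more than $t/g$ values $s$ that share the same variable $\eta_s$. This set does not depend on $f$.

It follows that $Y$ covers $E(D,f)$ only if $f(i,\cdot)$ omits some value of $[g]$ on $\Sigma$. For a uniformly random $f$, this has probability at most
$$g(1-1/g)^{t/g}\le ge^{-3L}<1/Q,$$
where we used $gQ\le2L\cdot4^L<e^{3L}$. If every remaining clause had $|A_Y|>t^c$, a union bound would give an $f$ with $E(D,f)$ not covered by $H$, a contradiction. □

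*Proof of Theorem 3.* The teacher maintains a coloring by Lemma 2, together with a set of *banned* secrets for each key. When a key closes, the teacher fixes an unbanned secret for it.

At any time, clause $j$ of the target holds the keys of color $j$ and is blank elsewhere. Closed keys have their fixed secrets, and open keys may have any unbanned secrets. Every answer will remain correct for all targets of this form at all later times.

*Equivalence queries.* Choose an open key $D$. If the hypothesis misses some $E(D,f)$, return it. It is positive by Lemma 3. Otherwise take $Y$ and $A$ from Lemma 4, ban the secrets in $A$ for $D$, and return $\hat Y$, which is now negative. At most $Qt^c<q^c$ secrets are ever banned, so every key retains an unbanned secret.

*Available examples.* Each available example $E$ has a key $D$ as its label, and is a subset of some $E(D,f)$, up to renaming. Therefore only clause $\chi(D)$ can cover it. We maintain two further properties.

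- If $D$ is open, then $E=E(D,\Phi)$ with $|\Phi|<2m$.
- If $D$ is closed, the teacher stores a substitution of clause $\chi(D)$ into $E$ that is valid for all later targets.

When a key closes, Lemma 3 supplies the stored substitutions. They stay valid because its conditions depend only on the key and its secret. Every candidate clause has $k$ variables, so ROQs return all objects and create nothing new.

*Pairing queries.* Suppose both arguments have the same open label $D$, and write them as $E(D,\Phi)$ and $E(D,\Phi')$. The teacher returns the identity map and increases the counter of $D$. The pairing is $E(D,\Phi\cup\Phi')$.

At most $\lceil m/2\rceil$ queries of this kind occur for $D$. Together they take at most $2\lceil m/2\rceil<2m$ counter-examples as arguments, so $|\Phi\cup\Phi'|<2m$. By Lemma 3, whatever the color and secret of $D$, one substitution maps its clause into both arguments. That substitution uses all $k$ objects, so the identity map is a correct answer.

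If the labels are distinct, the teacher compares them, and answers false if the result is "no". In all remaining cases both labels are closed and have the same color. The teacher then answers with the stored substitutions $\theta_1,\theta_2$. The pairing inherits the label and substitution of the second argument. That substitution stays valid for the pairing because $\theta_1$ and $\theta_2$ stay valid for the arguments.

The learner cannot finish while any key is open. Only PQs increase counters, each by at most two in total. It therefore asks at least $hBm/4=\Omega(m^2N/L)$ PQs. □

**Corollary 1.** *Fix $\delta>0$, and let $k\ge m^{3+\delta}$ and $N\le m^{O(1)}$. Among example-bound learners with polynomially many EQs of polynomial size, the optimal worst-case number of PQs is $\Theta(m^2N/\log m)$.*

*Proof.* Here $L=O(\log m)$, so Theorem 3 applies for large $m$. Theorem 1 gives the upper bound. The constant in the lower bound depends on the polynomials. □

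### 5.3 Few variables

Theorem 3 relies on a clause having many possible substitutions, which requires large $k$. We now return to the clauses $C_F$ of Section 5.1, which exist for every $k$. The teacher will use a large supply of nearly disjoint keys. Each key it shows will lie in a few target sets $F_j$, while two keys will rarely lie in the same one.

**Theorem 4.** *Let $Q\ge m$ and $L=\lceil\log Q\rceil$, and suppose $m\ge80L$ and $N\ge5760L^3$. For every $k\ge1$, every $Q$-bounded example-bound learner needs $\Omega(m^2N/L^5)$ PQs.*

The assumptions imply $L\ge7$. Put
$$r=8L,\qquad\mu=4L,\qquad\pi=\mu/m,\qquad\varepsilon=1/20,$$
so that $2^{-L}\le\pi\le\varepsilon$.

**Lemma 5.** *A set of $1152L^3$ atoms has $2^{3L}$ distinct subsets of equal size, called keys, and a random subset $F$ with the following property. If $W$ is a union of $i$ distinct keys, then $\Pr[W\subseteq F]$ equals $\pi$ for $i=1$, is at most $2\pi^i$ for $i=2,3$, and is at most $\pi/(32Q)$ for $i=r$.*

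*Proof.* Let $\alpha=3L$ and $d=\alpha r$, and identify the atoms with $[d]\times[6r]$. Keys will be graphs of functions $[d]\to[6r]$. The fraction of functions that agree with a given one in at least $\alpha$ places is at most
$$\binom d\alpha(6r)^{-\alpha}\le(e/6)^\alpha\le2^{-\alpha}.$$
A greedy choice therefore gives $2^\alpha$ keys whose pairwise intersections have fewer than $\alpha$ atoms.

Put each atom in $F$ independently with probability $\pi^{1/d}$. A single key lies in $F$ with probability $\pi$. A union $W$ of $i$ distinct keys has at least $id-\binom i2\alpha$ atoms, so
$$\Pr[W\subseteq F]\le\pi^{\,i-\binom i2/r}.$$
For $i\le3$ this is at most $2^{3/8}\pi^i$. For $i=r$ it is at most $\pi^{4L}\le\pi2^{-(4L-1)}\le\pi/(32Q)$. □

*Proof of Theorem 4.* Choose $B=\lfloor pk^a/(1152L^3)\rfloor\ge1$ disjoint blocks of data atoms, each with keys as in Lemma 5. The target will be $\{C_{F_1},\dots,C_{F_m}\}$. The teacher uses one block at a time, for a *phase* lasting $\tau=\lfloor\varepsilon^2/\pi^2\rfloor\ge1$ PQs. By the end of the phase it fixes the part of every $F_j$ in that block.

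During a phase the teacher makes *promises* of the form $W\not\subseteq F_j$. A key $D$ of the current block is now called *open* if $E_D$ has been an argument of fewer than $\varepsilon/\pi$ PQs. At most $2\varepsilon/\pi\le m/40$ keys close in a phase.

An example is *resolved* if the set $I$ of indices of the clauses covering it has been permanently fixed, with $1\le|I|\le3\mu$. Every available example will be either resolved or of the form $E_D$ with $D$ open.

*Equivalence queries.* If the hypothesis misses $E_D$ for an open key $D$, return $E_D$ as a positive example. Otherwise, since at least $2^{3L}-m\ge Qr$ keys are open, some hypothesis clause $Y$ covers the examples of $r$ open keys. Let $W$ be the union of these keys. Promise $W\not\subseteq F_j$ for all $j$, and return $\hat Y$. By (1) and (2), the promises make this example negative.

*Pairing queries.* There are four cases.

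- Both examples are resolved, with index sets $I,I'$. The query succeeds exactly when $I\cap I'\ne\emptyset$, and the pairing is then resolved with index set $I\cap I'$.
- Both are $E_D$ for the same open key. The query succeeds, with pairing $E_D$.
- They come from distinct open keys $D,D'$. Answer false, and promise $D\cup D'\not\subseteq F_j$ for all $j$.
- One comes from an open key $D$, and the other is resolved with index set $I$. Answer false, and promise $D\not\subseteq F_j$ for all $j\in I$.

*Closing a key.* When a query causes $D$ to close, choose an *owner* $j$ that owns no other key in this block and for which $D\not\subseteq F_j$ has not been promised. The number of excluded indices is at most
$$m/40+3\mu(\varepsilon/\pi+1)\le m/40+3m/10<m.$$
Set the part of $F_j$ in this block equal to $D$, and promise $D\not\subseteq F_{j'}$ for all $j'\ne j$. Now $E_D$ is resolved with index set $\{j\}$. The owner keeps all its promises in this phase, earlier or later, because each of them concerns a set containing a key other than $D$.

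*Ending the phase.* It remains to make the returned open keys positive. For each non-owner $j$, independently draw a set $F$ as in Lemma 5. If it keeps all promises about $j$, use it as the part of $F_j$ in this block. Otherwise use the empty set. All promises are then kept.

Fix an open key $D$, and let $X_D$ be the number of indices $j$ with $D\subseteq F_j$. This is a sum of independent indicators, with mean at most $m\pi=\mu$. To bound the mean from below, start from $\mu$, subtract $\pi$ for each owner, and subtract $\Pr[D\cup W\subseteq F]$ for each promise $W\not\subseteq F_j$. Lemma 5 bounds these losses as follows.

| Source of the loss | Number, at most | Loss for each, at most | Total, at most |
|---|---|---|---|
| PQ involving $E_D$ | $\varepsilon/\pi$ | $\max(2m\pi^2,\,3\mu\pi)=3\mu\pi$ | $3\varepsilon\mu$ |
| Other PQ | $\varepsilon^2/\pi^2$ | $\max(2m\pi^3,\,6\mu\pi^2)=6\mu\pi^2$ | $6\varepsilon^2\mu$ |
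| Closed key and its owner | $2\varepsilon/\pi$ | $\pi+2m\pi^2\le3\mu\pi$ | $6\varepsilon\mu$ |
| EQ | $Q$ | $m\pi/(32Q)$ | $\mu/32$ |

The totals sum to less than $\mu/2$, so $\mu/2\le\mathbb E X_D\le\mu$. By independence,
$$\Pr[X_D=0]\le e^{-\mu/2},\qquad\Pr[X_D>3\mu]\le e^{-3\mu}\,\mathbb E e^{X_D}\le e^{(e-4)\mu}\le e^{-\mu}.$$
At most $Q$ open keys have been returned, and $Q(e^{-2L}+e^{-4L})<1$. Hence some outcome has $1\le X_D\le3\mu$ for all of them. The teacher fixes this outcome. All its answers are now correct and all available examples are resolved, whatever is chosen in later blocks.

The same argument can end a phase early, so every partial run agrees with some target. The teacher never answers "done" during a phase. The learner therefore asks at least $B\tau=\Omega(m^2N/L^5)$ PQs. □

For $k=1$, the clauses $C_F$ are monotone terms over $p$ Boolean variables. Theorem 4 thus also applies to learning monotone DNF with monotone DNF hypotheses, from a teacher who will say whether two available examples satisfy a common term.

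## 6 Summary and Future Work

The $m^2N$ bound on pairing queries in [12] can be lowered by a factor of $\log m$. For example-bound learners, the resulting total is optimal with small hypotheses when $N\ge120\lceil\log m\rceil$. In the range of Corollary 1, the number of pairing queries remains optimal against any polynomial use of equivalence queries.

For constant $k$ and large hypotheses, our bounds leave a gap between $m^2N/\log^5Q$ and $m^2N/\log m$. We also do not know whether the logarithmic saving can be obtained with efficient computation, and our lower bounds do not cover randomized learners.

Finally, the bounds concern teachers who compare two examples at a time. An interface that displays all stored examples and asks the teacher to pick a matching one would need only $O(mN)$ interactions. Whether people can make that choice without in effect performing $m$ comparisons is an empirical question.
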